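\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\mc}{\mathcal}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{The Exact Number of Light-Load Solutions and Nose Curves of Three-Phase Distribution Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines all load-flow solutions of a passive network at light load. The network may be radial or meshed, it may serve wye and delta constant-power loads or generators, and its bus admittance matrix (Y-Bus) may be singular. For almost every direction of loading, the number of solutions is the same integer $\nu$, given by a formula in the short-circuit states of the network. Over the whole range of loading, the solutions form exactly $\nu/2$ nose curves and finitely many closed loops. For generic lines, $\nu$ is read from the topology. A radial feeder with $N$ loaded buses and $\ell$ leaves has $2^\ell$ solutions in the single-phase model and $8^\ell7^{N-\ell}$ with three-phase wye loads. Ungrounded sections can split the operating solution itself into exponentially many solutions within $5\%$ of nominal voltage. At almost every load, light or not, the small shunt customarily added to make the Y-Bus invertible preserves all solutions. However, it leaves the Z-Bus method without a stable fixed point whenever the null space of the Y-Bus affects a load voltage.
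\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{he} number and location of load-flow solutions matter in 1) voltage security assessment, which compares the operating point with low-voltage solutions \cite{Tamura,Overbye}; 2) continuation methods that try to list every solution \cite{MaThorp,MMN}; and 3) three-phase load-flow by the Z-Bus method, whose users expect a single solution near nominal voltage.

Bazrafshan and Gatsis \cite{BG} assembled the Y-Bus of a three-phase network from models of lines, regulators, and transformers. They proved that it is symmetric with positive definite real part, and hence invertible, once a small shunt $\epsilon$ is attached to each ungrounded transformer side. They also observed numerically that the computed voltages settle as $\epsilon$ decreases. Further invertibility conditions appear in \cite{KP,TM}. Given an invertible Y-Bus, contraction arguments certify a unique solution near the no-load voltage \cite{BGZ,Bernstein}. These results describe neither the other solutions nor the network without the shunt.

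Existing global counts are mostly upper bounds on the complex roots of the single-phase equations \cite{BB,GS,MMN,CM}. The number of physical solutions varies with the injections \cite{KK,KW}. The closest earlier idea is that a bus with zero injection is either open or shorted. This gives up to $2^N$ no-load states from which solutions can be continued \cite{MMN,NT,Trias}. For three-phase circuits, Wang and Xu \cite{WX} found that an ungrounded wye load can have two solutions.

The count $2^N$ fails in distribution systems. A short circuit can de-energize other loads, so different open/short patterns give the same state and the Jacobian there is singular. A shorted delta can carry any circulating current, and an ungrounded section can float at any voltage. The no-load states then form unbounded continua. To our knowledge, no exact count covers these cases. This paper gives one, using only the symmetry and passivity of the Y-Bus.

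First, the number of light-load solutions is shown to be an invariant of the network (Theorem~\ref{thm:main}). It is the same for almost all load ratios, power factors, and mixtures of consumption and generation. The limit of every solution is identified, and the number of nose curves follows.

Second, the invariant is evaluated for lines with generic parameters, including laterals with missing phases (Theorem~\ref{thm:top}). When all buses are alike, it is a weighted count of the connected dominating sets of the graph. Counting load-flow solutions is also shown to be \#P-hard.

Third, the limit $\epsilon\to0$ observed in \cite{BG} is established at almost every load (Theorem~\ref{thm:eps}). One linear condition on the load connections decides whether the Z-Bus method remains usable in this limit.

\emph{Paper organization:} Section~\ref{sec:model} states the model and Section~\ref{sec:fault} defines the invariant. Section~\ref{sec:main} proves the main theorem. Topology is treated in Section~\ref{sec:top}, and the singular Y-Bus in Section~\ref{sec:sing}. Section~\ref{sec:ext} gives an explicit loading threshold and the hardness result. Examples and conclusions follow in Sections~\ref{sec:ex} and~\ref{sec:end}.

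\section{Modeling Notations}
\label{sec:model}
The network has buses $1,\dots,N$ and a slack bus $\mathrm S$. Bus $n$ has phase set $\Omega_n$, and $v\in\CC^J$ collects the phase voltages of the non-slack buses. Let $Y$ be the Y-Bus with the slack removed and the constant-impedance loads included. Set $b=-Y_{\mathrm{NS}}v_{\mathrm S}$, where $Y_{\mathrm{NS}}$ is the block coupling to the slack. A bar denotes conjugation, $x^*$ is the conjugate transpose, and $x_F$ selects the entries indexed by $F$.

The constant-power loads are indexed by $\mc M=\{1,\dots,M\}$. Load $k$ has voltage $u_k$ and draws current $i_k$. Row $k$ of the real matrix $H$ picks one phase voltage for a wye load, and the difference of two phase voltages of one bus for a delta load. Parallel loads are merged, so no two rows of $H$ are proportional. The load-flow equations are
\begin{align}
&Yv+H^Ti=b,\qquad u=Hv, \label{eq:net}\\
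&u_k\bar i_k=\lambda s_k,\qquad k\in\mc M. \label{eq:pow}
\end{align}
Here $s\in\CC^M$ is the loading direction and $\lambda>0$ is the loading level. Generation corresponds to $\re s_k<0$.

Let $\mc K=\ker Y$ and $\mc K_0=\mc K\cap\ker H$. Solutions are counted as pairs $(u,i)$. A pair determines $v$ up to an offset in $\mc K_0$, which no load sees. The following is assumed throughout.
\begin{enumerate}
\item[A1)] $Y=Y^T$ and $\re(x^*Yx)\ge0$ for all $x$. Moreover, $x^*Yx=0$ implies $Yx=0$.
\item[A2)] There is a no-load voltage $w$ with $Yw=b$.
\end{enumerate}
Both hold when $Y$ is symmetric and $\re Y\succ0$, as for the modified Y-Bus of \cite{BG}. They also hold without the modification.

\begin{lemma}
Consider a network of the lines, ideal regulators, and unmodified transformers of \cite{BG}, with line impedances satisfying $\re Z\succ0$ and leakage admittances satisfying $\re y_t>0$. Let every shunt be either a branch of positive conductance or a matrix $G+jB$ with real symmetric $G,B\succeq0$. Then A1 and A2 hold.
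\end{lemma}
\begin{IEEEproof}
Each series element adds a term $A^TY_eA$ to the full admittance matrix, with $A$ real, $Y_e$ symmetric, and $\re Y_e\succ0$. For a line, $Y_e=Z^{-1}$ and $A=[I,-I]$. A regulator replaces the first $I$ by a real gain matrix. Each transformer in \cite[Table III]{BG} adds $y_t$ times a real positive semidefinite matrix. This follows from the identities $Y_2^2=Y_3^TY_3=Y_2$, $Y_2Y_3=Y_3$, and $Y_6^TY_6=Y_4$, which the blocks of that table satisfy at $y_t=1$. The shunts add further terms of the same form, and one term $jB$ with $B\succeq0$.

Hence $\re(x^*Yx)\ge0$. Suppose $x^*Yx=0$, and pad $x$ with zeros at the slack. The real part gives $Ax=0$ for every term, and then $Bx=0$. The full admittance matrix therefore annihilates $x$, so $Yx=0$ and $x^Tb=0$. This proves A1. Since $Y$ is symmetric and $x^Tb=0$ for all $x\in\mc K$, it also proves A2.
\end{IEEEproof}

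If $Yx=0$, then $x^TY\bar x=0$, and A1 gives $Y\bar x=0$. Thus $\mc K$ has a real basis, $\ker Y^*=\mc K$, and the range of $Y$ is $\mc K^\perp$.

\section{Short-Circuit States}
\label{sec:fault}
A \emph{state} is a pair $(u,i)$ that satisfies \eqref{eq:net} for some $v$. The states form an affine space $\mc L$, whose direction space $\mc L_0$ corresponds to $b=0$. One state is $(u^\circ,0)$, where $u^\circ=Hw$. Define the spaces of \emph{floating voltages} and \emph{circulating currents}
\[
\mc U=H\mc K,\qquad \mc C=\ker H^T .
\]
For $F\subseteq\mc M$, short the loads in $F$ and open the others:
\[
\mc L_F=\{(u,i)\in\mc L:\ u_F=0,\ i_{\mc M\setminus F}=0\}.
\]
Also let $\mc U_F=\{x\in\mc U:x_F=0\}$ and $\mc C_F=\{y\in\mc C:y_{\mc M\setminus F}=0\}$. Let $H_F$ consist of the rows of $H$ in $F$, and put $\mc V_F=\ker H_F$.

\begin{lemma}\label{lem:lin}
The following statements hold.
\begin{enumerate}
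\item[(a)] $\dim\mc L=M$ and $\mc U\times\mc C\subseteq\mc L_0$. Every $(u,i)$ in $\mc L$ or $\mc L_0$ has $u\perp\mc C$ and $i\perp\mc U$.
\item[(b)] There is a constant $c$ such that, on $\mc L_0$,
\[
\re(u^*i)\le0,\quad \dist\big((u,i),\mc U\times\mc C\big)^2\le c\,|u^*i|.
\]
\item[(c)] Each $\mc L_F$ is a nonempty translate of $\mc U_F\times\mc C_F$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) The adjoint of $[Y\ H^T]$ has null space $\mc K_0$. The solutions of $Yv+H^Ti=0$ therefore form a space of dimension $M+\dim\mc K_0$. On it, $(v,i)\mapsto(Hv,i)$ has kernel $\mc K_0\times\{0\}$, so $\dim\mc L_0=M$. The inclusion is immediate. The orthogonality follows from $u=Hv$ and $H^Ti\in\mc K^\perp$.

(b) On $\mc L_0$ we have $u^*i=-v^*Yv$. By A1, this has nonpositive real part and vanishes only on $\mc U\times\mc C$. By (a), it is unchanged when an element of $\mc U\times\mc C$ is added. The bound follows by compactness of the unit sphere in the orthogonal complement of $\mc U\times\mc C$ in $\mc L_0$.

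(c) We need $v\in\mc V_F$ with $b-Yv\in\mc V_F^\perp=\operatorname{range}H_F^T$. This is a square linear system on $\mc V_F$. Any null vector $x$ of its adjoint has $x^*Yx=0$, so $x\in\mc K$ and $x\perp b$. The system is thus solvable. The difference of two states in $\mc L_F$ has $u^*i=0$, so it lies in $\mc U_F\times\mc C_F$ by (b). The reverse inclusion follows from (a).
\end{IEEEproof}

Let $d_F=\dim\mc L_F$. Set $e(F,G)=1$ if some state in $\mc L_F$ has $u_G=i_G=0$, and $e(F,G)=0$ otherwise. The invariant of this paper is
\begin{equation}\label{eq:nu}
\nu=\sum_{F\subseteq\mc M}\nu_F,\quad
\nu_F=(-1)^{d_F}\sum_{G\subseteq\mc M}(-1)^{|G|}e(F,G).
\end{equation}
It is defined by linear algebra and does not involve $s$. When $\mc L_F$ is a single state, $\nu_F=1$ if every open load has a nonzero voltage and every shorted load has a nonzero current. Otherwise $\nu_F=0$.

Each $F$ has its own convenient coordinates:
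\[
(p_k,q_k,\sigma_k)=
\begin{cases}(u_k,i_k,s_k),&k\notin F,\\ (i_k,u_k,\bar s_k),&k\in F.\end{cases}
\]
Equation \eqref{eq:pow} becomes $q=\lambda g(p)$, with $g_k(p)=\bar\sigma_k/\bar p_k$. The set $\mc L_F$ is given by $q=0$ and $p\in\mc A_F$, where $\mc A_F$ is an affine space with direction $\mc T_F=\mc U_F\oplus\mc C_F\subseteq\CC^M$. By Lemma~\ref{lem:lin}(a), every state has $q\perp\mc T_F$. Every load-flow solution therefore satisfies
\begin{equation}\label{eq:crit}
\sum_{k\in\mc M}\frac{\sigma_kt_k}{p_k}=0\qquad\text{for all }t\in\mc T_F .
\end{equation}
On $\mc A_F$, this equation describes the critical points of $\prod_kp_k^{\sigma_k}$. For generic $\sigma$ there are exactly $\nu_F$ of them, by a theorem of Orlik and Terao (Lemma~\ref{lem:OT} in the Appendix).

\section{Number of Load-Flow Solutions}
\label{sec:main}
Call $s$ \emph{generic} if it satisfies the following conditions.
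\begin{enumerate}
\item[G1)] $\sum_{k\in D}s_k\ne0$ for every nonempty $D\subseteq\mc M$.
\item[G2)] For every partition of $\mc M$ into sets $O,F,D$ with $D\ne\emptyset$, no $(u,i)\in\mc L_0$ satisfies $i_O=0$, $u_F=0$, and $u_k\bar i_k=s_k$ for all $k\in D$.
\item[G3)] For every $F$, the conclusion of Lemma~\ref{lem:OT} holds for $\mc A_F$ and $\sigma$.
\item[G4)] $s$ is a regular value of the map $(u,i,\lambda)\mapsto(u_k\bar i_k/\lambda)_k$ on $\mc L\times(0,\infty)$.
\end{enumerate}
Condition G2 says that no group of loads can sustain itself when the slack voltage is zero.

\begin{lemma}\label{lem:gen}
Almost every $s\in\CC^M$ is generic. If $\re s_k>0$ for all $k$, then G1 and G2 hold.
\end{lemma}
\begin{IEEEproof}
Conditions G1 and G3 fail only on zero sets of nonzero polynomials. Condition G4 holds almost everywhere by Sard's theorem.

For G2, fix the partition and consider the complex vector space
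\[
\mc W=\{(u_D,i_D):(u,i)\in\mc L_0,\ i_O=0,\ u_F=0\}.
\]
On $\mc W$ we have $\re(u_D^*i_D)\le0$. Hence $(u_D,i_D)\mapsto u_D-i_D$ is injective, and $\dim\mc W\le|D|$. The map $\mc W\to\CC^D$ with entries $u_k\bar i_k$ is unchanged when its argument is multiplied by $e^{j\theta}$. Its real derivative thus has a kernel at every point, so its rank is less than $2|D|$. By Sard's theorem, its image has measure zero.

Finally, let all $\re s_k>0$. Then G1 is clear, and a violation of G2 would give $\re(u^*i)>0$ on $\mc L_0$.
\end{IEEEproof}

A \emph{nose curve} is a smooth arc of solutions $(u,i,\lambda)$ along which $\lambda\to0$ at both ends. It may fold more than once.

\begin{theorem}\label{thm:main}
Under A1 and A2, let $s$ be generic.
\begin{enumerate}
\item[(a)] There is $\lambda_0>0$ such that \eqref{eq:net}--\eqref{eq:pow} has exactly $\nu$ solutions for every $\lambda\in(0,\lambda_0)$. They form branches that are real-analytic on $[0,\lambda_0)$. For each $F$, exactly one branch starts at each of the $\nu_F$ roots of \eqref{eq:crit} in $\mc A_F$.
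\item[(b)] The set of all solutions with $\lambda\in(0,\infty)$ is a disjoint union of exactly $\nu/2$ nose curves and finitely many smooth closed curves.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
\emph{Step 1: all solutions satisfy $\|(u,i)\|=O(1+\sqrt\lambda)$.}
Let $\rho$ be the distance from $(u-u^\circ,i)\in\mc L_0$ to $\mc U\times\mc C$. Since $u^\circ\perp\mc C$, we have $|(u^\circ)^*i|\le\|u^\circ\|\rho$. Lemma~\ref{lem:lin}(b) gives
\[
\rho^2\le c\,(\lambda\|s\|_1+\|u^\circ\|\rho).
\]
Thus $\dist(u,\mc U)$ and $\dist(i,\mc C)$ are $O(1+\sqrt\lambda)$. By Lemma~\ref{lem:lin}(a) and \eqref{eq:pow},
\begin{equation}\label{eq:bal}
\sum_k\frac{s_kx_k}{u_k}=0,\quad \sum_k\frac{\bar s_ky_k}{i_k}=0
\quad(x\in\mc U,\ y\in\mc C).
\end{equation}
Suppose $\|u\|/(1+\sqrt\lambda)\to\infty$ along a sequence of solutions. Then $\dist(u,\mc U)/\|u\|\to0$, which contradicts Lemma~\ref{lem:sum} by G1 and \eqref{eq:bal}. The same argument bounds $i$.

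\emph{Step 2: $\lambda$ is bounded.}
Suppose $\lambda\to\infty$ along a sequence of solutions. By Step 1, $(u-u^\circ,i)/\sqrt\lambda$ has a limit point in $\mc L_0$. This point violates G2 with $D=\mc M$.

\emph{Step 3: no load loses both its voltage and its current.}
Take solutions with $\lambda\to0$. By Step 1, a subsequence converges to a state $(\hat u,\hat\imath)$, and $\hat u_k\hat\imath_k=0$ for all $k$. Define
\[
O=\{k:\hat u_k\ne0\},\qquad F=\{k:\hat\imath_k\ne0\},
\]
and let $D$ contain the remaining loads. Suppose $D\ne\emptyset$.

By \eqref{eq:pow}, both $i_O$ and $u_F$ are $O(\lambda)$. Put $(\Delta u,\Delta i)=(u-\hat u,i-\hat\imath)\in\mc L_0$. The terms of $\Delta u^*\Delta i$ indexed by $O$ or $F$ are $O(\lambda)$, and those indexed by $D$ equal $\lambda\bar s_k$. By Lemma~\ref{lem:lin}(b), $(\Delta u,\Delta i)$ lies within $O(\sqrt\lambda)$ of $\mc U\times\mc C$.

For $x\in\mc U$, the distance to $\mc U_F$ is at most a constant times $\|x_F\|$. Since $\Delta u_F=O(\lambda)$, the vector $\Delta u$ lies within $O(\sqrt\lambda)$ of $\mc U_F$. Hence $u_D=\Delta u_D$ lies within $O(\sqrt\lambda)$ of the subspace $\{x_D:x\in\mc U_F\}$. For $x\in\mc U_F$, \eqref{eq:bal} gives
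\[
\|u_D\|\sum_{k\in D}\frac{s_kx_k}{u_k}
=-\|u_D\|\sum_{k\in O}\frac{s_kx_k}{u_k}\longrightarrow0,
\]
because $u_D\to0$ and the last sum is bounded. Lemma~\ref{lem:sum} yields $u_D=O(\sqrt\lambda)$.

Likewise, $\Delta i_O=O(\lambda)$ places $\Delta i$ within $O(\sqrt\lambda)$ of $\mc C_{F\cup D}$. For $y\in\mc C_{F\cup D}$, the terms of the second sum in \eqref{eq:bal} indexed by $F$ are bounded. The same lemma yields $i_D=O(\sqrt\lambda)$.

The vectors $(i_O,u_F,u_D,i_D)/\sqrt\lambda$ are therefore bounded. They consist of coordinates of $(\Delta u,\Delta i)/\sqrt\lambda$, so they lie in a fixed linear image of $\mc L_0$, which is closed. Any limit point has its first two blocks zero and has power $s_k$ at each $k\in D$. This contradicts G2.

Hence $D=\emptyset$. In the coordinates of $F$, the limit is $(\hat p,0)$, where $\hat p\in\mc A_F$ has no zero entry. Passing to the limit shows that $\hat p$ satisfies \eqref{eq:crit}.

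\emph{Step 4: each root starts exactly one branch.}
Fix $F$ and a root $\hat p\in\mc A_F$ of \eqref{eq:crit}. Let $\Pi$ be the orthogonal projector onto $\mc T_F$. On $\mc L_0$, the map $(p,q)\mapsto q$ has kernel $\mc T_F\times\{0\}$ and takes values in $\mc T_F^\perp$. It is onto $\mc T_F^\perp$ because $\dim\mc L_0=M$. So there is a linear map $Q_F$ from $\mc T_F^\perp$ to itself such that $\mc L$ is described by
\begin{equation}\label{eq:hyb}
\Pi q=0,\qquad (I-\Pi)(p-\hat p)=Q_Fq .
\end{equation}
For $\lambda>0$, substitute $q=\lambda g(p)$ and divide the first equation by $\lambda$. The load-flow equations become
\[
\Pi g(p)+(I-\Pi)(p-\hat p)-\lambda Q_F(I-\Pi)g(p)=0 .
\]
The left side is real-analytic near $(p,\lambda)=(\hat p,0)$ and vanishes there. A null vector $t'$ of its derivative in $p$ at that point lies in $\mc T_F$ and satisfies
\[
\sum_k\sigma_kt_kt'_k/\hat p_k^2=0\qquad\text{for all }t\in\mc T_F.
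\]
By G3, $t'=0$. The implicit function theorem gives one analytic branch, and no other solution near $\hat p$ for small $\lambda$.

By G3 there are $\nu$ pairs $(F,\hat p)$. They give distinct states, since $F$ is the support of the current. If further solutions existed for arbitrarily small $\lambda$, Step 3 would make them accumulate at one of these states, contradicting local uniqueness. This proves (a).

\emph{Step 5: the global picture.}
By G4, the solutions form a smooth one-dimensional manifold. Fix $\lambda_1\in(0,\lambda_0)$. By Steps 1 and 2, the part with $\lambda\ge\lambda_1$ is compact. By (a), it is a manifold with exactly $\nu$ boundary points. It therefore consists of $\nu/2$ arcs and finitely many circles. The branches of (a) extend both ends of each arc to $\lambda=0$.
\end{IEEEproof}

\begin{remark}
Part (a) does not use G4. For loads that consume active power, it therefore holds at any prescribed power factors for almost all magnitudes $|s_k|$.
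\end{remark}

\begin{remark}
Equation \eqref{eq:pow} is a complex analogue of the central path of optimization. Step 3 plays the role of strict complementarity of its limit points \cite{GY}. The central curve of a linear program is studied through hyperplane arrangements in \cite{DSV}.
\end{remark}

\section{Dependence on the Topology}
\label{sec:top}
This section evaluates \eqref{eq:nu} under one more assumption.
\begin{enumerate}
\item[A3)] The network is connected, and its series elements are $\pi$-model lines with symmetric $Z_e$, $\re Z_e\succ0$, and shunt admittance $jB_e$ with real $B_e\succ0$. Along every simple path from $\mathrm S$, each line carries all phases of the bus that it enters. The slack voltages are nonzero, and any constant-impedance loads are passive.
\end{enumerate}
This covers meshed networks with a common phase set, and radial feeders with one-, two-, and three-phase laterals. By \cite[Theorems 4 and 5]{BG}, $\re Y\succ0$. Hence $\mc U=\{0\}$ and $d_F=|F|-r(F)$, where $r(F)=\operatorname{rank}H_F$.

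Say that $F$ \emph{cuts} a line at a non-slack bus $n$ if every $v\in\mc V_F$ vanishes at $n$ on all phases of that line. A bus is \emph{energized} if some simple path reaches it from $\mathrm S$ with no line cut at its sending end. Call $F$ \emph{admissible} if every bus that has a load is energized.

\begin{theorem}\label{thm:top}
Under A3, for almost all line parameters $(Z_e,B_e)$,
\begin{equation}\label{eq:top}
\nu=\sum_{F\text{ admissible}}(-1)^{|F|-r(F)} .
\end{equation}
\end{theorem}
\begin{IEEEproof}
All states in $\mc L_F$ share the same $v\in\mc V_F$ and the same nodal current $H^Ti\in\mc V_F^\perp$. Both spaces split as direct sums over the buses.

Suppose $F$ is not admissible. Let $x$ equal $v$ on the non-energized buses and zero elsewhere. No such bus is adjacent to $\mathrm S$, and every line to one from an energized bus is cut at the energized end. Multiplying \eqref{eq:net} by $x^*$ therefore gives $x^*Yx=0$, so $x=0$. By \eqref{eq:net}, $H^Ti$ also vanishes on these buses. Choose a load $k$ at one of them. Setting all load currents of that bus to zero maps $\mc L_F$ into itself. Thus $e(F,G)=e(F,G\cup\{k\})$ for all $G$, and $\nu_F=0$.

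Now let $F$ be admissible. We claim that for almost all parameters,
\begin{equation}\label{eq:claim}
e(F,G)=1\iff r(F\setminus G)=r(F\cup G).
\end{equation}
Indeed, $e(F,G)=1$ means that $v\in\mc V_{F\cup G}$ and $H^Ti\in\mc V_{F\setminus G}^\perp$. This is automatic when the ranks agree. When they differ, it confines $z=v+H^Ti$ to a proper subspace that splits over the buses. There are then a loaded bus $n$ and a fixed nonzero linear functional $\varphi$ such that $e(F,G)=1$ implies $\varphi(z_n)=0$.

Let $P$ be the orthogonal projector onto $\mc V_F$. Then $(YP+I-P)z=b$, so $\varphi(z_n)$ is a rational function of the entries of $Z_e^{-1}$ and $B_e$. It suffices to show that this function is not identically zero. For that purpose, these matrices may be arbitrary complex symmetric matrices.

Take an uncut path $\mathrm S,n_1,\dots,n_h=n$. Set $Z_e^{-1}=\tau W_l$ on its $l$th line and $Z_e^{-1}=0$ on all other lines. Working from the leaves of a spanning tree toward $\mathrm S$, choose the shunt of each parent line so that every diagonal block of $Y$ is the identity. The phase condition in A3 makes this possible. The Neumann series gives
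\[
z_n=\tau^hW_hP_{n_{h-1}}W_{h-1}\cdots P_{n_1}W_1v_{\mathrm S}+O(\tau^{h+1}),
\]
where $P_{n_l}$ is the block of $P$ at $n_l$, and each $W_l$ acts on the phases of its line.

Put $x_0=v_{\mathrm S}$. For $0<l<h$, choose $x_l$ in the range of $P_{n_l}$ that is nonzero on the phases of the next line. This is possible because the path is uncut. Choose $x_h$ with $\varphi(x_h)\ne0$. A symmetric matrix can send any nonzero vector to any vector, so we can arrange $W_lx_{l-1}=x_l$. Then $\varphi(z_n)\ne0$ for small $\tau\ne0$, proving \eqref{eq:claim}.

Finally, group the pairs $(F,G)$ in \eqref{eq:nu} by $A=F\setminus G$ and $A'=F\cup G$. By \eqref{eq:claim}, only groups with $r(A)=r(A')$ contribute. In such a group, $\mc V_F$ is the same for all $A\subseteq F\subseteq A'$, and so is admissibility. The signs $(-1)^{|F|}$ cancel unless $A=A'$. The remaining terms give \eqref{eq:top}.
\end{IEEEproof}

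A set of buses is a \emph{connected dominating set} if it induces a connected subgraph and every other bus has a neighbor in it.

\begin{corollary}\label{cor:cds}
In Theorem~\ref{thm:top}, let all buses and lines have the same phases, and let all non-slack buses have the same load connection. Then
\[
\nu=\sum_X\alpha^{|X|}\beta^{N-|X|},
\]
where $X\subseteq\{1,\dots,N\}$ ranges over the sets for which $X\cup\{\mathrm S\}$ is a connected dominating set. The weights are in Table~\ref{tab}, with $0^0=1$. For a tree with $\ell$ non-slack leaves, $\nu=(\alpha+\beta)^\ell\alpha^{N-\ell}$.
\end{corollary}
\begin{IEEEproof}
Let $X$ be the set of buses at which $F$ does not ground every phase. Then $F$ is admissible exactly when $X\cup\{\mathrm S\}$ is connected and dominating. The sign in \eqref{eq:top} factors over the buses. Summing it over the patterns at one bus gives $\alpha$ for deficient rank and $\beta$ for full rank.

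Three wye loads give $\alpha=7$ and $\beta=1$. Three delta loads give $\alpha=7-1$ and $\beta=0$. Together they form a complete graph on the three phases and ground. Counting its edge sets by size gives $\alpha=1+6+15-4$ and $\beta=16-15+6-1$. In a tree, $X$ may omit any set of leaves and nothing else.
\end{IEEEproof}

\begin{table}[t]
\centering
\caption{Weights and light-load solution counts}
\label{tab}
\begin{tabular}{l|c|c|c}
Loads at each bus & $\alpha$ & $\beta$ & $\nu$ for a tree\\ \hline\hline
Single-phase model & 1 & 1 & $2^\ell$\\
Three-phase wye & 7 & 1 & $8^\ell\,7^{N-\ell}$\\
Three-phase delta & 6 & 0 & $6^N$\\
Wye and delta & 18 & 6 & $24^\ell\,18^{N-\ell}$\\ \hline
\end{tabular}
\end{table}

\section{The Singular Y-Bus and the Z-Bus Method}
\label{sec:sing}
Call a branch of Theorem~\ref{thm:main} \emph{high-voltage} if no load voltage tends to zero as $\lambda\to0$. These are the $\nu_\emptyset$ branches with $F=\emptyset$.

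\begin{corollary}\label{cor:hv}
Suppose $\mc U$ has a basis $x^1,\dots,x^\kappa$ with disjoint supports, and $u^\circ_k\ne0$ outside these supports. Let $m_l$ be the number of distinct ratios $u^\circ_k/x^l_k$ on the support of $x^l$. Then there are exactly $\prod_l(m_l-1)$ high-voltage branches. In particular, there is exactly one if $\mc U=\{0\}$.
\end{corollary}
\begin{IEEEproof}
The points of $\mc A_\emptyset=u^\circ+\mc U$ without zero entries form a product of $\kappa$ copies of $\CC$, with $m_l$ points removed from the $l$th. Its Euler characteristic is $\prod_l(1-m_l)$. Apply Lemma~\ref{lem:OT}.
\end{IEEEproof}

The modification in \cite{BG}, with the real choice $\epsilon'=2\epsilon''=\epsilon>0$, has the form
\[
Y_\epsilon=Y+\epsilon R,\qquad b_\epsilon=b+\epsilon b'.
\]
Here $R\succeq0$ is real and symmetric, and it is positive definite on $\mc K$ because $\re Y_\epsilon\succ0$. Only these properties of $R$ are used below. With A1, they make $Y_\epsilon$ invertible. Set $\lambda=1$ and $i_k(v)=\bar s_k/\overline{(Hv)_k}$. The Z-Bus method iterates the map
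\[
T_\epsilon(v)=Y_\epsilon^{-1}\big(b_\epsilon-H^Ti(v)\big).
\]
Parts (a) and (b) of the next theorem do not assume light load.

\begin{theorem}\label{thm:eps}
Under A1 and A2, the following statements hold.
\begin{enumerate}
\item[(a)] For almost every $s$ and all sufficiently small $\epsilon$, the fixed points of $T_\epsilon$ correspond one-to-one to the solutions of the unmodified problem. Each fixed point converges to a voltage vector of its solution with error $O(\epsilon)$.
\item[(b)] If $\mc U\ne\{0\}$, then for almost every $s$ there is $c>0$ such that, for all small $\epsilon$, the derivative of $T_\epsilon$ has spectral radius at least $c/\epsilon$ at every fixed point.
\item[(c)] If $\mc U=\{0\}$ and $u^\circ$ has no zero entry, there is $\rho>0$ such that, for all small $\epsilon$ and all $\|s\|<\rho$, the iteration started at $Y_\epsilon^{-1}b_\epsilon$ converges.
\end{enumerate}
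\end{theorem}
\begin{IEEEproof}
(a) For almost every $s$, no nonempty partial sum of its entries lies in $(-\infty,0]$, and $s$ is a regular value of the power map $(u,i)\mapsto(u_k\bar i_k)_k$ on $\mc L$. The unmodified solutions are then isolated. They are finite in number by Step 1 of Theorem~\ref{thm:main}.

We first bound the fixed points as $\epsilon\to0$. They satisfy
\begin{equation}\label{eq:reg}
Yv+\epsilon Rv+H^Ti=b+\epsilon b'.
\end{equation}
Let $y$ be the projection of $v$ onto $\mc K^\perp$. Multiplying by $v^*$ gives
\[
y^*Yy+\epsilon v^*Rv+\textstyle\sum_k\bar s_k=y^*b+\epsilon v^*b'.
\]
Since $\re(y^*Yy)\ge0$, the sum of the first two terms has modulus at least that of each term. Also, $|y^*Yy|$ dominates a positive multiple of $\|y\|^2$, and $\|y\|^2+v^*Rv$ is positive definite in $v$. Hence
\[
\|y\|^2+\epsilon\|v\|^2=O(1+\|y\|+\epsilon\|v\|).
\]
Thus $y$ and $\epsilon\|v\|^2$ are bounded. By \eqref{eq:reg}, $H^Ti$ is bounded, and hence so is $\dist(i,\mc C)$. The second identity in \eqref{eq:bal} still holds, so Lemma~\ref{lem:sum} bounds $i$.

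Suppose $\|v\|\to\infty$ and $v/\|v\|\to\xi\in\mc K$. Multiplying \eqref{eq:reg} by $\|v\|\xi^*$ gives
\[
\epsilon\|v\|^2\big(\xi^*R\xi+o(1)\big)
=-\sum_{k:(H\xi)_k\ne0}\bar s_k\big(1+o(1)\big).
\]
The sum is nonempty because $\xi^*R\xi>0$. In the limit, a partial sum of $s$ then lies in $(-\infty,0]$, a contradiction. So $v$ is bounded.

Let $\Pi_0$ be the orthogonal projector onto $\mc K_0$. For $\epsilon>0$, \eqref{eq:reg} is equivalent to
\[
(I-\Pi_0)\big(Y_\epsilon v+H^Ti(v)-b_\epsilon\big)+\Pi_0(Rv-b')=0 .
\]
At $\epsilon=0$ this equation has exactly one root $v$ for each unmodified solution, since the last term fixes the offset in $\mc K_0$. A null vector $\xi$ of its derivative in $v$ gives an element of $\mc L_0$, with voltage part $H\xi$, that is annihilated by the derivative of the power map. By regularity this element is zero. Hence $\xi\in\mc K_0$, and $\Pi_0R\xi=0$ forces $\xi=0$. The implicit function theorem now gives one fixed point within $O(\epsilon)$ of each root. The bounds on $v$ and $i$ exclude all others.

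(b) Use real orthonormal bases of $\mc K$ and $\mc K^\perp$. Then
\[
Y_\epsilon=\begin{bmatrix}\epsilon I&0\\0&I\end{bmatrix}
\begin{bmatrix}R_{11}&R_{12}\\ \epsilon R_{21}&Y_{22}+\epsilon R_{22}\end{bmatrix},
\]
and the second factor is invertible at $\epsilon=0$. Therefore $\epsilon Y_\epsilon^{-1}\to\operatorname{diag}(R_{11}^{-1},0)$, and the restriction of $Y_\epsilon^{-1}$ to $\mc K^\perp$ converges.

The derivative of $T_\epsilon$ is $\xi\mapsto Y_\epsilon^{-1}E\bar\xi$, where $E=H^T\operatorname{diag}(\bar s_k/\bar u_k^2)H$. Along each of the finitely many branches in (a), $\epsilon$ times this derivative converges. On $\mc K$, the limit is similar to $\xi\mapsto\tilde E\bar\xi$, with $\tilde E=R_{11}^{-1/2}E_{11}R_{11}^{-1/2}$. Since $\tilde E$ is symmetric, the square of this map is $\tilde E\tilde E^*$. Its spectral radius is thus positive unless $E_{11}=0$.

It remains to exclude $E_{11}=0$. Fix a real nonzero $x\in\mc U$. If $E_{11}=0$ at a solution, then
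\[
f(u,i):=\textstyle\sum_kx_k^2\,\bar i_k/u_k=0 .
\]
The function $f$ is real-analytic on the set of states without zero entries. This set is the complement of finitely many complex affine subspaces of $\mc L$, so it is connected. We may assume that it is nonempty.

By Lemma~\ref{lem:lin}(a) and (b), the map $(u,i)\mapsto u$ on $\mc L_0$ has kernel $\{0\}\times\mc C$. So $u$ ranges over all of $\operatorname{range}H$. No two rows of $H$ are proportional, so some state without zero entries has distinct ratios $u_k/x_k$ on the support of $x$. The function $\zeta\mapsto f(u+\zeta x,i)$ then has distinct simple poles, so $f$ is not identically zero. Its zero set has measure zero, and so does the image of that set under the power map.

(c) If $\mc U=\{0\}$, the columns of $H^T$ lie in $\mc K^\perp$. By the factorization in (b), $Y_\epsilon^{-1}H^T$ is bounded and $HY_\epsilon^{-1}b_\epsilon\to u^\circ$. For small $\|s\|$, the induced iteration on $u$ is therefore a contraction of a fixed ball around $u^\circ$, uniformly in $\epsilon$. This is the argument of \cite{BGZ,Bernstein}.
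\end{IEEEproof}

\section{Extensions}
\label{sec:ext}
\subsection{An explicit loading threshold}
Suppose $\re Y\succ0$ and the rows of $H$ are independent, as they are for wye loads. Then $\mc T_F=\{0\}$, and \eqref{eq:hyb} reads $p=p^F+Q_Fq$, where $p^F$ is the unique short-circuit state. Let $\delta>0$ be a lower bound on the moduli of all nonzero entries of all $p^F$. Let $\gamma\ge1$ be an upper bound on all $\|Q_F\|_\infty$.

\begin{theorem}\label{thm:expl}
In this setting, let $\re s_k>0$ for all $k$, and put $\theta=\min_k\re s_k/\|s\|_1$. There are exactly $\nu$ solutions whenever
\[
0<\lambda\|s\|_\infty<\big(\theta\delta/(2\gamma)\big)^2 .
\]
\end{theorem}
\begin{IEEEproof}
Put $\eta=(\lambda\|s\|_\infty)^{1/2}$. Given a solution, let $F=\{k:|u_k|\le|i_k|\}$. Then $\|q\|_\infty\le\eta$ and $\|p-p^F\|_\infty\le\gamma\eta<\theta\delta/2$. By Lemma~\ref{lem:lin}(b),
\[
\textstyle\sum_k\re\big((p_k-p_k^F)\bar q_k\big)\le0 .
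\]
If $p_k^F\ne0$, then $|p_k|\ge\delta/2$ and $|q_k|\le2\lambda|s_k|/\delta$. These terms have total modulus less than $\lambda\min_k\re s_k$. Each term with $p_k^F=0$ equals $\lambda\re s_k$. Hence $p^F$ has no zero entry, that is, $\nu_F=1$.

Conversely, let $\nu_F=1$ and consider the ball $\|p-p^F\|_\infty\le\delta/2$. The map $p\mapsto p^F+\lambda Q_Fg(p)$ takes it to within $2\gamma\eta^2/\delta<\delta/2$ of its center. Its Lipschitz constant there is at most $4\gamma\eta^2/\delta^2<1$. It therefore has exactly one fixed point. At that point $|q_k|<\delta/2\le|p_k|$ for all $k$, so the solution determines $F$.
\end{IEEEproof}

\subsection{Complexity of counting}
\begin{corollary}
Counting the solutions of a load-flow instance with rational data is \#P-hard, even for single-phase networks with unit resistances and equal positive loads.
\end{corollary}
\begin{IEEEproof}
Counting the vertex covers of a graph is \#P-hard \cite{PB}. Given a graph with $m$ edges, create a bus for each vertex and each edge. Join every edge bus to its two vertex buses, and every vertex bus to a slack of voltage one. Put $s_k=1$ at all buses.

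By the maximum principle, the short-circuit voltages are nonnegative, and they are positive exactly at the open energized buses. Hence $p^F$ has no zero entry exactly when every edge bus has an open neighbor. So $\nu$ is $2^m$ times the number of vertex covers.

The linear systems defining $p^F$ and $Q_F$ have integer entries of modulus at most $M$. By Cramer's rule, we may take $\delta^{-1}=M!\,M^M$ and $\gamma=M\delta^{-1}$. Theorem~\ref{thm:expl} then supplies a rational $\lambda$ of polynomial length.
\end{IEEEproof}

\section{Worked Examples}
\label{sec:ex}
\subsection{A chain and a ring}
By Corollary~\ref{cor:cds}, a generic single-phase chain of $N$ loaded buses, fed from one end, has two light-load solutions and one nose curve for every $N$. With three coupled phases and wye loads, it has $8\cdot7^{N-1}$ solutions. Mutual coupling lets power pass a bus at which only one or two phases are shorted.

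Now close the chain into a ring through the slack. The complement of $X$ is then empty, one bus, or two adjacent buses. The two counts become $2N$ and $8(N+6)7^{N-2}$.

\subsection{Wye loads behind delta--delta transformers}
Consider a radial feeder without shunts and with balanced slack voltage. Let it supply $\kappa$ delta--delta transformers, each serving one bus with three wye loads. Each secondary can float by a common voltage $\zeta$. Corollary~\ref{cor:hv}, with $m_l=3$, gives $2^\kappa$ high-voltage branches.

At one secondary, \eqref{eq:crit} reads $\sum_\phi s_\phi/(v_{\mathrm S}^\phi+\zeta)=0$. Since $(v_{\mathrm S}^\phi)^3=1$, this is
\[
S_0\zeta^2-S_1\zeta+S_2=0,\qquad S_l=\textstyle\sum_\phi s_\phi(v_{\mathrm S}^\phi)^l .
\]
For loads in the ratio $1+\eta:1:1$ with $\eta>0$, the two roots are simple and $|\zeta|^2=\eta/(3+\eta)$. Step 4 of Theorem~\ref{thm:main} applies to any choice of one root per secondary.

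An imbalance of $0.6\%$ gives $|\zeta|<0.045$. At all sufficiently light loads, the feeder therefore has $2^\kappa$ solutions whose phase voltages are all within $5\%$ of nominal. By Theorem~\ref{thm:eps}, for almost every nearby load, a sufficiently small shunt keeps all of them and makes each unstable for the Z-Bus method.

\section{Concluding Remarks}
\label{sec:end}
The symmetry and passivity behind the invertibility of the Y-Bus also determine how many load-flow solutions exist at light load and how many nose curves the network has. They do so even when the Y-Bus is singular. A small shunt is a consistent approximation of an ungrounded network, but the Z-Bus method survives the limit only if $H\ker Y=\{0\}$.

The results have three limits. The threshold $\lambda_0$ is explicit only under Theorem~\ref{thm:expl}, and it can be very small when some short-circuit voltages or currents are small. Closed loops and repeated folds are not counted, so $\nu$ is not claimed to bound the number of solutions at heavier load. Constant-current loads and voltage-controlled buses are not covered.

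\appendices
\section{Useful Auxiliary Results}
\begin{lemma}\label{lem:sum}
Let $\mc W\subseteq\CC^D$ be a subspace, and let $a\in\CC^D$ have no vanishing nonempty partial sum. Consider a sequence of vectors $y\in\CC^D$ without zero entries such that
\[
\|y\|\textstyle\sum_ka_kx_k/y_k\to0\qquad\text{for every }x\in\mc W.
\]
Then $\liminf\dist(y,\mc W)/\|y\|>0$.
\end{lemma}
\begin{IEEEproof}
Otherwise, a subsequence of $y/\|y\|$ converges to a unit vector $x\in\mc W$. For this $x$, the displayed quantity tends to $\sum_{k:x_k\ne0}a_k\ne0$.
\end{IEEEproof}

\begin{lemma}[Orlik and Terao]\label{lem:OT}
Let $\mc A\subseteq\CC^M$ be an affine space with direction $\mc T$ and dimension $d$. Let $\mc X$ be its set of points without zero entries. For $\sigma$ outside the zero set of a nonzero polynomial, exactly $(-1)^d\chi(\mc X)$ points $p\in\mc X$ satisfy $\sum_k\sigma_kt_k/p_k=0$ for all $t\in\mc T$. At each of them, the bilinear form $\sum_k\sigma_kt_kt'_k/p_k^2$ on $\mc T$ is nondegenerate. The Euler characteristic $\chi(\mc X)$ equals the sum of $(-1)^{|G|}$ over all $G\subseteq\mc M$ for which $\mc A$ meets $\{p_G=0\}$.
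\end{lemma}
\begin{IEEEproof}
The last statement is inclusion--exclusion, since a nonempty complex affine space has Euler characteristic one. The other statements are trivial if $\mc X$ is empty or $d=0$. Otherwise, $\mc X$ is the complement of a hyperplane arrangement in $\mc A$. The arrangement is essential, since the coordinates separate the points of $\mc A$. Constant coordinates drop out, and the exponents of coordinates that define the same hyperplane add. The theorem of \cite{OT}, conjectured by Varchenko \cite{Var}, now applies. It states that for an essential arrangement and exponents outside a proper algebraic set, $\prod_kp_k^{\sigma_k}$ has $(-1)^d\chi(\mc X)$ critical points, all nondegenerate. See also \cite[Theorem 1]{Huh}.
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{Tamura} Y. Tamura, H. Mori, and S. Iwamoto, ``Relationship between voltage instability and multiple load flow solutions in electric power systems,'' \emph{IEEE Trans. Power App. Syst.}, vol. 102, no. 5, 1983.
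\bibitem{Overbye} T. J. Overbye and R. P. Klump, ``Effective calculation of power system low-voltage solutions,'' \emph{IEEE Trans. Power Syst.}, vol. 11, no. 1, 1996.
\bibitem{MaThorp} W. Ma and J. S. Thorp, ``An efficient algorithm to locate all the load flow solutions,'' \emph{IEEE Trans. Power Syst.}, vol. 8, no. 3, 1993.
\bibitem{MMN} D. K. Molzahn, D. Mehta, and M. Niemerg, ``Toward topologically based upper bounds on the number of power flow solutions,'' arXiv:1509.09227.
\bibitem{BG} M. Bazrafshan and N. Gatsis, ``Comprehensive modeling of three-phase distribution systems via the bus admittance matrix,'' \emph{IEEE Trans. Power Syst.}, vol. 33, no. 2, 2018; arXiv:1705.06782.
\bibitem{KP} A. M. Kettner and M. Paolone, ``On the properties of the compound nodal admittance matrix of polyphase power systems,'' \emph{IEEE Trans. Power Syst.}, vol. 34, no. 1, 2019.
\bibitem{TM} D. Turizo and D. K. Molzahn, ``Invertibility conditions for the admittance matrices of balanced power systems,'' arXiv:2012.04087.
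\bibitem{BGZ} M. Bazrafshan and N. Gatsis, ``Convergence of the Z-Bus method for three-phase distribution load-flow with ZIP loads,'' arXiv:1605.08511.
\bibitem{Bernstein} A. Bernstein, C. Wang, E. Dall'Anese, J.-Y. Le Boudec, and C. Zhao, ``Load-flow in multiphase distribution networks: Existence, uniqueness, non-singularity and linear models,'' arXiv:1702.03310.
\bibitem{BB} J. Baillieul and C. I. Byrnes, ``Geometric critical point analysis of lossless power system models,'' \emph{IEEE Trans. Circuits Syst.}, vol. 29, no. 11, 1982.
\bibitem{GS} S. Guo and F. Salam, ``The number of (equilibrium) steady-state solutions of models of power systems,'' \emph{IEEE Trans. Circuits Syst. I}, vol. 41, no. 9, 1994.
\bibitem{CM} T. Chen and D. Mehta, ``On the network topology dependent solution count of the algebraic load flow equations,'' arXiv:1512.04987.
\bibitem{KK} A. Klos and A. Kerner, ``The non-uniqueness of load flow solution,'' in \emph{Proc. 5th Power Syst. Comput. Conf.}, 1975.
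\bibitem{KW} A. Klos and J. Wojcicka, ``Physical aspects of the nonuniqueness of load flow solutions,'' \emph{Int. J. Elect. Power Energy Syst.}, vol. 13, no. 5, 1991.
\bibitem{NT} H. D. Nguyen and K. Turitsyn, ``Voltage multistability and pulse emergency control for distribution system with power flow reversal,'' arXiv:1407.1355.
\bibitem{Trias} A. Trias, ``Fundamentals of the holomorphic embedding load-flow method,'' arXiv:1509.02421.
\bibitem{WX} Y. Wang and W. Xu, ``The existence of multiple power flow solutions in unbalanced three-phase circuits,'' \emph{IEEE Trans. Power Syst.}, vol. 18, no. 2, 2003.
\bibitem{GY} O. G\"uler and Y. Ye, ``Convergence behavior of interior-point algorithms,'' \emph{Math. Program.}, vol. 60, 1993.
\bibitem{DSV} J. A. De Loera, B. Sturmfels, and C. Vinzant, ``The central curve in linear programming,'' \emph{Found. Comput. Math.}, vol. 12, 2012.
\bibitem{PB} J. S. Provan and M. O. Ball, ``The complexity of counting cuts and of computing the probability that a graph is connected,'' \emph{SIAM J. Comput.}, vol. 12, no. 4, 1983.
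\bibitem{OT} P. Orlik and H. Terao, ``The number of critical points of a product of powers of linear functions,'' \emph{Invent. Math.}, vol. 120, 1995.
\bibitem{Var} A. Varchenko, ``Critical points of the product of powers of linear functions and families of bases of singular vectors,'' \emph{Compositio Math.}, vol. 97, 1995.
\bibitem{Huh} J. Huh, ``The maximum likelihood degree of a very affine variety,'' \emph{Compositio Math.}, vol. 149, 2013; arXiv:1207.0553.
\end{thebibliography}

\end{document}
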